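# The Complexity of Finding Local Optima in Balanced Minimum Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced minimum evolution (BME) is the criterion behind Neighbor-Joining and FastME, two standard methods for building evolutionary trees from distances. Since the best tree is NP-hard to find, FastME applies local rearrangements (NNI or SPR moves) until none shortens the tree. Its running time has been stated since 2002 in terms of the number of moves, for which no polynomial bound is known. We settle the complexity of this search. Finding a locally optimal tree is PLS-complete under each of the NNI, SPR and TBR neighborhoods. The hardness needs no large numbers: it holds for integer metrics written in *unary*, and for the Hamming distances of explicitly given binary sequences. We also prove, unconditionally, that on such inputs the worst-case number of moves for $N$ taxa is $2^{\Theta(N)}$. The lower bound holds for every rule for choosing moves, even when the search starts from the Neighbor-Joining tree or from the greedy insertion tree.

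## 1 Introduction

Distance-based phylogenetics seeks a tree that explains the pairwise distances among $N$ species, or *taxa*. One of its main criteria is the *balanced length* of Pauplin (2000),

$$L_d(T)=\sum_{\{s,t\}}2^{1-\tau_T(s,t)}\,d(s,t),\tag{1}$$

where $\tau_T(s,t)$ is the number of edges between the leaves $s$ and $t$. Neighbor-Joining (Saitou and Nei, 1987) is a greedy heuristic for minimizing it (Gascuel and Steel, 2006). Global minimization is NP-hard, even approximately (Fiorini and Joret, 2012). See Catanzaro et al. (2022) for a survey.

**Optimization of the balanced length.** The FastME algorithm of Desper and Gascuel (2002) builds a tree by greedy insertion and then improves it by nearest neighbor interchanges (NNI). Later versions added subtree pruning and regrafting (SPR) (Lefort et al., 2015). Theoretical work on this search has concentrated on accuracy. For example, SPR search recovers the true tree from any input close to a tree metric (Bordewich et al., 2009; see also Bordewich and Mihaescu, 2013). Much less is known about speed. Desper and Gascuel bound the cost of one move and report that few moves are needed in practice. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound on that number has been proved.

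> **Motivating Questions:** *Does BME local search stop after polynomially many moves? If not, can some other efficient algorithm find a tree at which it would stop?*

### 1.1 Our contributions

The first answer is no, and so is the second unless $\mathsf{PLS}\subseteq\mathsf P$.

**Proving hardness of local optima.** The class PLS (Johnson et al., 1988) consists of the local search problems in which each step takes polynomial time. LocalMaxCut is complete for it (Schäffer and Yannakakis, 1991). The work closest to ours is that of Yan et al. (2025), who reduce LocalMaxCut to satisfying weighted triplets on a line, or in a tree under single-leaf moves. We take our plan from them. Heavy terms force every local optimum into a rigid shape that leaves only binary choices, and light terms score those choices.

Their reductions need exponentially large weights, because an integer objective with a polynomial range allows only polynomially many improvements. For the same reason, parsimony search on explicit sequences always stops quickly. One might expect BME to be just as easy on distances that count differences between sequences. It is not.

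**Theorem** (Abridged; see Theorems 3.1 and 4.1). *Finding a BME local optimum under NNI, SPR or TBR (tree bisection and reconnection) moves is PLS-complete, even for metrics with polynomially bounded integer entries. On some such metrics, every run of local search from the Neighbor-Joining tree or the greedy insertion tree makes $2^{\Omega(N)}$ moves. This is optimal up to the constant in the exponent.*

**Challenges and proof ideas.** There are two obstacles. First, Yan et al. repair a violated heavy constraint by sending a point directly to its intended place. An NNI move is too short for that, and distant parts of a tree interact only exponentially weakly in (1). We show that *squared* distances on a line still provide a strong local signal: every tree other than a sorted caterpillar has an NNI move with inverse-polynomial gain. Putting two taxa at each point of the line leaves one bit per point.

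Second, when distances are small, large weight ratios can come only from the factors $2^{-\tau}$. The strength of an interaction is then dictated by where its two bits lie. We realize each digit of each edge weight by a long wire whose links all have almost the same length. A much lighter circuit steers the wires so that a vertex that should switch sides sees its true gain. Using a light circuit to steer otherwise indifferent variables is an idea of Monien and Tscheuschner (2010) and Elsässer and Tscheuschner (2011). Our exponential examples adapt a counter of Michel and Scott (2023).

## 2 Preliminaries

### 2.1 Trees and the balanced length

A *tree* is unrooted, has internal degrees three, and has the taxa as its leaves. Deleting an edge leaves two *branches*, each rooted at an endpoint of that edge. Give a leaf $s$ of a branch $A$ the weight $\pi_A(s)=2^{-\mathrm{depth}(s)}$. These weights sum to 1.

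In particular, $\sum_{t\ne s}2^{1-\tau_T(s,t)}=1$ for each $s$, so the coefficients in (1) sum to $N/2$. It also follows that a *shift* $d(s,t)\mapsto d(s,t)+r_s+r_t$ changes all tree lengths by the same amount.

For disjoint branches let $d(A,B)=\sum_{s\in A,\,t\in B}\pi_A(s)\pi_B(t)\,d(s,t)$. Suppose an internal edge of $T$ has branches $A,B$ at one end and $C,D$ at the other. An *NNI move* exchanges $B$ and $C$. By (1), the new tree $T'$ satisfies (Desper and Gascuel, 2002)

$$L_d(T')-L_d(T)=\tfrac14\big[d(A,C)+d(B,D)-d(A,B)-d(C,D)\big].\tag{2}$$

A *TBR move* deletes an edge and reconnects the two parts anywhere, preserving the tree induced on each part. An *SPR move* is a TBR move in which one part keeps its attachment point. Every NNI move is an SPR move.

### 2.2 Local search problems and PLS

A *PLS-reduction* maps instances of one problem to instances of another, and maps every local optimum of the new instance back to a local optimum of the original. Both maps must run in polynomial time. We write $[\cdot]$ for an indicator.

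> **LocalBME Problem** (for a given type of move).
> INPUT: A symmetric nonnegative integer matrix $d$ on $N$ taxa.
> OUTPUT: A tree $T$ for which no move strictly decreases $L_d$.

> **LocalMaxCut Problem.**
> INPUT: A graph $(V,E)$ with positive integer edge weights $w_e$, written in binary.
> OUTPUT: A cut $x\in\{0,1\}^V$ with no *unhappy* vertex, that is, no vertex whose flip increases the cut weight.

Our proofs use one external result.

**Theorem 2.1** (Elsässer and Tscheuschner, 2011). *LocalMaxCut is PLS-complete on graphs of maximum degree five.*

We pass through the following problem, all of whose numbers are bounded by a constant. We do not optimize constants.

> **LocalLine Problem.**
> INPUT: For all $1\le i<j\le n$, a table $F_{ij}:\{0,1\}^2\to\mathbb Z$ with entries of absolute value at most $4^{22}$.
> OUTPUT: A vector $x\in\{0,1\}^n$ for which no single flip decreases
> $$\Phi(x)=\sum_{i<j}4^{-(j-i)}F_{ij}(x_i,x_j).$$

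## 3 PLS-hardness for balanced minimum evolution

**Theorem 3.1.** *LocalBME is PLS-hard for every set of moves that includes the NNI moves, and is PLS-complete for NNI, SPR and TBR. This holds for integer metrics with entries $O(N^7)$, and also for Hamming distances of binary sequences of length $O(N^9)$.*

### 3.1 From bits on a line to trees

Fix a LocalLine instance. The taxa are the pairs $(i,a)$ with $0\le i\le n+1$ and $a\in\{0,1\}$, so $N=2n+4$. The two taxa with first coordinate $i$ form *block* $i$. Put

$$f(i,a)=i,\qquad \varepsilon=2^{-15}N^{-4},\qquad \Gamma=9\cdot4^{22},\qquad M=2\Gamma N/\varepsilon .$$

The distance is $d=Mq+\lambda$, with the following two parts.

**Type A (Sorting Distances).** Let $q(s,t)=(f(s)-f(t))^2$.

**Type B (Table Distances).** For $1\le i<j\le n$, let $\lambda((i,a),(j,b))$ be entry $(a,b)$ of

$$\Lambda_{ij}=\begin{pmatrix}-1&2\\2&-1\end{pmatrix}F_{ij}\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

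Extend $\lambda$ symmetrically and set it to zero on all other pairs. Then $|\lambda|\le\Gamma$, and $d$ is a nonnegative integer matrix with entries $O(N^7)$.

A *caterpillar* is a tree whose internal vertices form a path. It is *sorted* if its leaves can be read along that path in nondecreasing order of $f$. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Let $T$ be a tree on any four or more of the taxa. Unless $T$ is a sorted caterpillar, some NNI move decreases $L_q(T)$ by more than $\varepsilon/2$.*

**Corollary 3.3.** *On any four or more of the taxa, every NNI local optimum of $L_d$ is sorted. Moreover, every sorted tree is strictly shorter under $L_d$ than every unsorted tree.*

**Proof.** Since $|L_\lambda|\le\Gamma N/2$, two trees differ in $L_\lambda$ by at most $\Gamma N=M\varepsilon/2$. So the move of Lemma 3.2 also decreases $L_d$.

All sorted trees have the same value of $L_q$. By Lemma 3.2 this value is the minimum, and each unsorted tree exceeds it by more than $\varepsilon/2$. This gives the second claim. ∎

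The sorted trees on all $N$ taxa are the trees $T_x$, for $x\in\{0,1\}^n$, in which $(i,x_i)$ comes first in block $i$. Blocks $0$ and $n+1$ are pairs of sibling leaves, so their order is immaterial. Flipping one bit of $x$ is an NNI move.

**Lemma 3.4.** *For $1\le i<j\le n$, the pairs between blocks $i$ and $j$ contribute $\frac94\,4^{-(j-i)}F_{ij}(x_i,x_j)$ to $L_\lambda(T_x)$. Hence $L_d(T_x)=\mathrm{const}+\frac94\Phi(x)$.*

**Proof.** The path from $(i,a)$ to $(j,b)$ has $2(j-i)+[b\ne x_j]-[a\ne x_i]+2$ edges. Its coefficient in (1) is therefore $4^{-(j-i)-1}\,2^{[a\ne x_i]}\,2^{[b=x_j]}$. Summing over $a,b$ gives $4^{-(j-i)-1}$ times entry $(x_i,x_j)$ of

$$\begin{pmatrix}1&2\\2&1\end{pmatrix}\Lambda_{ij}\begin{pmatrix}2&1\\1&2\end{pmatrix}=9F_{ij}.\qquad∎$$

### 3.2 Hardness of bits on a line

**Theorem 3.5.** *LocalLine is PLS-hard.*

**Proof.** Group the bits into consecutive *cells* of six, and let $\beta=4^6$. A *term* is a function $c\,\beta^{-\Delta}g(x_i,x_j)$, where:

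- the bits $i<j$ lie in cells at distance $\Delta\ge1$;
- $c$ is an integer in $[0,\beta^2]$;
- $g$ takes values in $\{0,1\}$.

We have $j-i=6\Delta+\rho$ with $|\rho|\le5$. The table $F_{ij}=4^{5+\rho}cg$ is therefore admissible, and it contributes $4^5$ times the term to $\Phi$. So it suffices to build a sum of terms on distinct pairs of bits, using at most six bits in each cell.

Take a LocalMaxCut instance of maximum degree five with $V=\{1,\dots,\nu\}$. Write each weight in base $\beta$ as $w_e=\sum_{k=0}^{K-1}w_{e,k}\beta^k$. Number the pairs $(e,k)$ from $1$ to $R=|E|K$, and set

$$P=(2R+2)K,\qquad Z=\nu P+1.$$

Place the vertex bit $x_v$ in cell $vP$.

**Type C (Wire Terms).** Let pair number $r$ be $(e,k)$, where $e=\{u,v\}$ and $u<v$. Put $\ell=Z-k$. The *wire* of this pair follows a route in three stages:

1. From cell $uP$, take $2r$ steps of $+\ell$.
2. Repeat the two steps $+(\ell+1),\,-\ell$ exactly $(v-u)P$ times, arriving at $vP+2r\ell$.
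3. Take $2r$ steps of $-\ell$, arriving at $vP$.

Put fresh bits $y_1,\dots,y_h$ in the intermediate cells, in order. With $y_0=x_u$ and $y_{h+1}=1-x_v$, add

$$w_{e,k}\,\beta^{-\ell}\,[y_i\ne y_{i+1}],\qquad 0\le i\le h .$$

Each step has length $\ell$ or $\ell+1$, so these are terms with $c=w_{e,k}$ or $c=\beta w_{e,k}$.

We check that the bits fit. Call the cells $tZ+1,\dots,tZ+\nu P$ *zone* $t$. The zones are disjoint, and zone 0 contains only vertex bits.

The fresh bits of stages 1 and 3, including the two ends of stage 2, lie in cells $tZ+u'P-tk$ with $u'\in e$ and $1\le t\le2R$. Since $0\le tk<P$, such a cell determines $t$, $u'$ and $k$. It thus receives at most five of these bits, one for each edge at $u'$.

The remaining bits of wire $r$ lie in distinct cells of zones $2r$ and $2r+1$. No other wire performs stage 2 in these zones. Hence no cell receives more than six bits.

**Type D (Gate Terms).** For $e=\{u,v\}$ with $u<v$, define

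$$\theta_e(x)=\begin{cases}1-x_v&\text{if $u$ is unhappy in the cut $x$,}\\ x_u&\text{otherwise.}\end{cases}$$

This depends only on the closed neighborhood of $u$, which has at most six vertices. We compute it with two layers of OR gates, each gate being a new bit.

- For every vertex $u$ and every assignment $\alpha$ to its closed neighborhood, the gate $z_{u,\alpha}$ is the OR of the literals $[x_{u'}\ne\alpha_{u'}]$.
- For every edge $e$ with smaller endpoint $u$, the gate $g_e$ is the OR of the literals $[z_{u,\alpha}=0]$ over all $\alpha$ with $\theta_e(\alpha)=1$.

Let $Q$ be the larger of $(2R+2)Z$ and the total number of Type D and Type E terms, a number that does not depend on the placement. All vertex and wire bits lie in cells $[1,Q]$. Put the first layer in distinct cells of $(3Q,4Q]$, and the second in distinct cells of $(9Q,10Q]$.

For each input literal of each gate, add the *input term*

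$$\beta^{-\Delta}\,[\text{the literal is true and the gate is }0],$$

where $\Delta$ is the distance between the two cells. For each gate also add a *bias term* $b\,[\text{the gate is }1]$. Here $b=\beta^{-4Q}$ in the first layer and $b=\beta^{-7Q}$ in the second. To realize a bias term, pair the gate with an otherwise unused bit $4Q$ or $7Q$ cells to its right.

**Type E (Steering Terms).** For each fresh bit $y$ on a wire of $e$, add $\beta^{-\Delta}[y\ne g_e]$, where $\Delta$ is again the distance between the cells.

The instance uses $17Q$ cells and is built in polynomial time. Its Type D and Type E terms have weights $\beta^{-\Delta}$ in the following ranges.

| Terms | Range of $\Delta$ |
|---|---|
| first-layer inputs | $2Q<\Delta<4Q$ |
| first-layer biases | $\Delta=4Q$ |
| second-layer inputs | $5Q<\Delta<7Q$ |
| second-layer biases | $\Delta=7Q$ |
| steering | $\Delta>8Q$ |

Now fix any local optimum.

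*Every gate is correct.* Consider a gate with bias $b$. Each of its input terms has weight at least $\beta b$. The terms that read its output have total weight less than $b$, by the table and $Q<\beta^Q$.

If some input is true and the gate is 0, flipping it saves at least $\beta b$ and costs less than $2b$. If no input is true and the gate is 1, flipping it saves $b$ and costs less than $b$. Both cases contradict local optimality. Therefore $g_e=\theta_e(x)$ for every edge.

*Every fresh bit on a wire of $e$ equals $g_e$.* By the definition of $\theta_e$, one of $y_0,y_{h+1}$ equals $g_e$. Starting from that end, take the first fresh bit that differs from $g_e$, if there is one. Flipping it removes one disagreement on the wire and creates at most one, of the same weight. The flip also saves a steering term, so it is improving. Hence no such bit exists.

*The cut is locally maximum.* Suppose otherwise, and let $v^*$ be the smallest unhappy vertex. Consider a wire of an edge $e=\{u,v\}$ containing $v^*$, with $u<v$.

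- If $v^*=u$, all fresh bits of the wire equal $1-x_v$.
- If $v^*=v$, then $u$ is happy, so they all equal $x_u$.

In both cases the wire term that contains $x_{v^*}$ equals $w_{e,k}\beta^{k-Z}[x_u=x_v]$, both before and after flipping $x_{v^*}$. Summing over $e$ and $k$, the flip decreases the Type C terms by $\beta^{-Z}$ times the gain in cut weight. That gain is at least 1. All other terms have total weight at most $Q\beta^{-2Q}<\beta^{-Z}$. The flip is therefore improving, a contradiction. ∎

**Proof of Theorem 3.1.** Apply Section 3.1 to a LocalLine instance. A local optimum for any set of moves that includes NNI is some $T_x$, by Corollary 3.3. By Lemma 3.4, $x$ solves LocalLine. Theorem 3.5 gives hardness. For NNI, SPR and TBR, membership in PLS holds because the neighborhoods have polynomial size and $2^NL_d$ is an efficiently computable integer.

Let $W=1+\max d=O(N^7)$. Adding $W$ to all off-diagonal entries is a shift. It puts them in $[W,2W]$, so the result is a metric.

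For sequences, create $W-d(s,t)$ sites for each pair $\{s,t\}$, at which exactly $s$ and $t$ have state 1. There are $O(N^9)$ sites. If sequence $s$ has $n_s$ ones, the Hamming distance is $2d(s,t)+(n_s-W)+(n_t-W)$. This is a shift of $2d$, so it has the same local optima. ∎

## 4 Hard examples for local search

We now give a lower bound that needs no complexity assumption and applies to the customary starting trees. *Greedy insertion* adds the taxa in input order, each on an edge that minimizes the resulting length. Neighbor-Joining is recalled in Appendix B.

**Theorem 4.1.** *For every $m\ge1$ there is an integer metric on $N=O(m)$ ordered taxa, with entries $O(N^7)$, with the following property. Every sequence of improving NNI, SPR or TBR moves that leads from the Neighbor-Joining tree or the greedy insertion tree to a local optimum has length at least $3^m$. The same holds for Hamming distances of binary sequences of length $O(N^9)$.*

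*Conversely, for integer distances in $[0,W]$, every improving sequence has length at most $2^NNW$.*

**Construction.** We use the graph of Michel and Scott (2023), with its weights changed to fit on a line. Level $k$, for $0\le k<m$, has bits $v_{k,1},\dots,v_{k,8}$. Level $m$ has only $v_{m,1}$ and $v_{m,8}$. Put $a_k=4^{-16k}$. A *link* of strength $J$ between bits $y,y'$ is the summand $J[y\ne y']$. The *counter* consists of the following summands.

- **Path links.** For $k<m$, join $v_{k,1},\dots,v_{k,8}$ in order, with strengths $(7,5,5,3,3,1,1)\,a_k$. Join $v_{m,1}$ to $v_{m,8}$ with strength $a_m$.
- **Drive links.** Join $v_{k+1,1}$ to $v_{k,2},v_{k,4},v_{k,6}$ with strengths $(1,-1,1)\,a_k$.
- **Return links.** Join $v_{k+1,8}$ to $v_{k,3},v_{k,5},v_{k,7}$ with strengths $(1,-1,1)\,a_{k+1}/4$.
- **Trigger.** Add $8[v_{0,1}=0]$.

Place $v_{k,i}$ at position $(-1)^i(8k+i)$. Call these bits *active* and all others *idle*. No two active bits are adjacent.

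A link of strength $J$ across distance $\Delta$ needs the table entry $4^\Delta J$. Every link joins an odd index to an even index, so its ends lie on opposite sides of 0. The entries are:

- $c\,4^{2i+1}$ for the $i$th path link, of strength $c\,a_k$, and $4^9$ for the path link at level $m$;
- $\pm4^{9+i}$ for the drive link at $v_{k,i}$;
- $\pm4^{i-1}$ for the return link at $v_{k,i}$;
- $128$ for the trigger, placed in the table of positions $-1$ and $1$.

All are integers of absolute value at most $4^{15}$.

The instance consists of a left and a right copy of the counter. Each copy is padded by two idle bits on both sides, and $2\Gamma$ further idle bits separate the copies. Renumber the positions as $1,\dots,n$, so that $n=O(m)$.

Finally, for each active position $i$ of the left copy, add $4^{18}x_i$ to $F_{i-2,i}$ and subtract it from $F_{i,i+2}$. In the right copy do the same with opposite signs. These additions cancel in $\Phi$, and serve only to guide the starting heuristics. All tables remain admissible, and every $F_{i,i+1}$ is zero. Let $d$ be the resulting distance from Section 3.1.

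The next two lemmas are proved in Appendix B.

**Lemma 4.2.** *Starting with all its active bits equal to 0, a counter has exactly one maximal sequence of improving flips. Its length is at least $3^m$.*

**Lemma 4.3.** *However ties are broken, greedy insertion in block order and Neighbor-Joining each return a tree $T_x$ in which all active bits of at least one copy are 0.*

**Proof of Theorem 4.1.** By Corollary 3.3, an improving TBR move from $T_x$ leads to some $T_{x'}$. Suppose $x$ and $x'$ differ at positions $i$ and $j\ge i+2$.

The deleted edge separates either one leaf from the rest, or a prefix of the leaf order from a suffix. In both cases one of the two parts contains all of block $i$ or all of block $j$, together with a taxon on each side of that block. The trees $T_x$ and $T_{x'}$ induce different trees on these four taxa. This is impossible for a TBR move.

Active positions are never adjacent, and $\Phi$ ignores idle bits. So each improving move flips exactly one active bit, and that flip decreases $\Phi$. Conversely, each improving flip is an improving NNI move. The copies do not interact, so Lemmas 4.2 and 4.3 force at least $3^m$ moves. The metric and Hamming versions follow as in Theorem 3.1, because shifts and positive scaling affect neither starting heuristic.

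For the upper bound, $L_d$ lies in $[0,NW/2]$ and is a multiple of $2^{2-N}$. ∎

## Conclusion

BME local search is as hard as any problem in PLS, and it can take exponentially many moves from its usual starting trees. The exponential range of scales comes from the criterion itself, so bounding the input distances does not remove it.

These results concern exact local optima. A search that accepts only gains of at least $\eta$ stops within $NW/(2\eta)$ moves, although it may stop at a tree that can still be improved. We leave open whether hardness persists for distances bounded by a constant, and whether it holds for maximum likelihood tree search on explicit sequences.

## References

- M. Bordewich, O. Gascuel, K. T. Huber and V. Moulton (2009). Consistency of topological moves based on the balanced minimum evolution principle of phylogenetic inference. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 6.
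- M. Bordewich and R. Mihaescu (2013). Accuracy guarantees for phylogeny reconstruction algorithms based on balanced minimum evolution. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 10.
- D. Catanzaro, M. Frohn, O. Gascuel and R. Pesenti (2022). A tutorial on the balanced minimum evolution problem. *European J. Oper. Res.* 300.
- R. Desper and O. Gascuel (2002). Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle. *J. Comput. Biol.* 9.
- R. Elsässer and T. Tscheuschner (2011). Settling the complexity of local max-cut (almost) completely. *ICALP*. arXiv:1004.5329.
- S. Fiorini and G. Joret (2012). Approximating the balanced minimum evolution problem. *Oper. Res. Lett.* 40.
- O. Gascuel and M. Steel (2006). Neighbor-joining revealed. *Mol. Biol. Evol.* 23.
- D. S. Johnson, C. H. Papadimitriou and M. Yannakakis (1988). How easy is local search? *J. Comput. Syst. Sci.* 37.
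- V. Lefort, R. Desper and O. Gascuel (2015). FastME 2.0: a comprehensive, accurate, and fast distance-based phylogeny inference program. *Mol. Biol. Evol.* 32.
- L. Michel and A. Scott (2023). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.
- B. Monien and T. Tscheuschner (2010). On the power of nodes of degree four in the local max-cut problem. *CIAC*.
- Y. Pauplin (2000). Direct calculation of a tree length using a distance matrix. *J. Mol. Evol.* 51.
- N. Saitou and M. Nei (1987). The neighbor-joining method: a new method for reconstructing phylogenetic trees. *Mol. Biol. Evol.* 4.
- A. A. Schäffer and M. Yannakakis (1991). Simple local search problems that are hard to solve. *SIAM J. Comput.* 20.
- J. Yan, Y. Luo, V. Chatziafratis, I. Panageas, P. Shahkar and S. Stavroulakis (2025). The complexity of finding local optima in contrastive learning. arXiv:2509.16898.

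## A Omitted proofs for Section 3.1

**Proof of Lemma 3.2.** Assume that no NNI move decreases $L_q(T)$ by more than $\varepsilon/2$. We show that $T$ is sorted. We use that $f$ is integer-valued and takes each value at most twice.

The *mean* of a branch is $\mu_A=\sum_s\pi_A(s)f(s)$. The mean of a branch that is not a leaf is the average of the means of its two sub-branches. Expanding the squares gives

$$q(A,C)+q(B,D)-q(A,B)-q(C,D)=2(\mu_A-\mu_D)(\mu_B-\mu_C).\tag{3}$$

By (2), every internal edge with $A,B$ at one end and $C,D$ at the other satisfies

$$(\mu_A-\mu_D)(\mu_B-\mu_C)\ge-\varepsilon.\tag{4}$$

Consider a vertex whose three branches have means $a,b,c$, in any order. Suppose the branch of mean $b$ has sub-branches with means $b\pm t$, where $t\ge0$. Applying (4) to both moves across its edge gives

$$t^2+t\,|c-a|\le(b-a)(b-c)+\varepsilon.\tag{5}$$

**Claim A.1.** *Suppose two branches at a vertex have means $\mu\pm p$ with $0\le p\le32\varepsilon$, and the third has mean $w$ with $|w-\mu|\ge\frac18$. Then the first two branches are leaves.*

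*Proof.* Let $\delta=32\varepsilon$ and $H=\lfloor\log_2N\rfloor+2$. Since $9^H\le81N^4$, we have $9^H\delta<\frac18$.

Regard the given vertex as a root at depth 0, with the first two branches below it. At every internal vertex of this subtree, write $\mu\pm p$ for the two downward means, $w$ for the upward mean, and $\gamma=|w-\mu|$. We show by induction that at depth $k\le H-1$,

$$p\le3^k\delta\qquad\text{and}\qquad\gamma\ge3^{-k}/8 .$$

This holds at the root. At any such depth it implies $p\le\gamma/9$. For an internal child with parameters $p',\gamma'$, inequality (5) gives $p'(\gamma-p)\le2p(\gamma+p)+\varepsilon$. Hence

$$p'\le\tfrac52p+\frac{9\varepsilon}{8\gamma}\le\tfrac52\,3^k\delta+9\cdot3^k\varepsilon\le3^{k+1}\delta .$$

The child's downward means average to $\mu\pm p$, and its upward mean is $(w+\mu\mp p)/2$. So $\gamma'\ge\gamma/2-3p/2\ge\gamma/3$. This completes the induction.

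It follows that every leaf at depth at most $H$ has its $f$-value within $\sum_{k<H}3^k\delta<\frac12$ of the root's $\mu$. All these leaves therefore have the same value.

If one of the first two branches were not a leaf, there would be three disjoint subtrees rooted at depth at most 2. Each has at most $N$ leaves, and so has a leaf within $\lfloor\log_2N\rfloor$ further levels. Three taxa would then share a value, which is impossible. ∎

The *spread* of an internal vertex is the difference between the largest and smallest of its three means.

**Claim A.2.** *If a vertex has means $a\le b\le c$ and spread at least $\frac14$, then the branch of mean $b$ is a leaf.*

*Proof.* Otherwise (5) gives $(b-a)(c-b)\le\varepsilon$. The larger factor is at least $\frac18$, so the smaller is at most $8\varepsilon$. Claim A.1, applied to the two close means, gives a contradiction. ∎

**A starting vertex.** Call two sibling leaves a *cherry*. If some cherry has two different values, its parent has spread at least 1. Otherwise, root $T$ at a leaf and take a deepest cherry. Its sibling is a leaf or a cherry. The two have integer means, which differ because no value occurs three times. So in either case some vertex $u_0$ has spread at least 1.

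**Walking along the tree.** Starting at $u_0$, repeatedly enter the branch of largest mean, and stop when that branch is a leaf. We maintain the following invariant: the current vertex has spread at least 1, or it has spread at least $\frac12$ and its middle leaf has the same value as the previous middle leaf.

Let the current means be $a\le b\le c$. By Claim A.2, $b$ is the value of a leaf. Suppose the largest branch is not a leaf, and let its sub-branches have means $c_1\le c_2$. At the next vertex, the branch pointing back has mean $w=(a+b)/2$, and

$$c_2-w\ge c-w\ge(c-a)/2\ge\tfrac14.$$

That branch is not a leaf, so by Claim A.2 it cannot be in the middle. Hence $w<c_1\le c_2$, and $c_1$ is the value of a leaf. By (4), $(c_2-a)(c_1-b)\ge-\varepsilon$. Since $c_2-a\ge\frac12$ and $c_1-b$ is an integer, $c_1\ge b$.

- If $c_1>b$, the new spread is at least $c_1-w\ge1$.
- If $c_1=b$, the previous step, if any, was not also a tie, since no value occurs three times. Thus $c-a\ge1$, and the new spread is at least $\frac12$.

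The invariant is preserved. So this side of $u_0$ is a path whose attached leaves have nondecreasing values. The same argument with $-f$ handles the branch of smallest mean at $u_0$. The middle branch at $u_0$ is a leaf, so $T$ is a sorted caterpillar. ∎

## B Omitted proofs for Section 4

**Proof of Lemma 4.2.** We check that the argument of Michel and Scott (2023) survives the change of weights. Given the other bits, each active bit strictly prefers one value.

- The bit $v_{0,1}$ prefers 1. The bit $v_{k+1,1}$ prefers the majority of $v_{k,2},\,1-v_{k,4},\,v_{k,6}$, because $a_k>7a_{k+1}$. Call the preferred value of $v_{k,1}$ the *drive* of level $k$.
- A bit of even index prefers the value of its predecessor on the path, because $7>5+1$, $5>3+1$, $3>1+1$ and $1>\frac34$.
- The bits $v_{k,3},v_{k,5},v_{k,7}$ follow their two path neighbors when those agree. Otherwise they prefer $v_{k+1,8}$, $1-v_{k+1,8}$ and $v_{k+1,8}$, respectively.

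Freeze the levels before $k$, and let the drive of level $k$ be $\sigma$. If all bits in levels $k,\dots,m$ equal $\sigma$, these rules show that none of them has an improving flip.

Suppose instead that they all equal $1-\sigma$. We claim that they have a unique maximal improving sequence $S_k$, that it ends with all of them equal to $\sigma$, and that it flips $v_{k,8}$ only in its last step. For $k=m$ the sequence is $v_{m,1},v_{m,8}$. For $k<m$ it is

$$S_k=v_{k,1},v_{k,2},\;S_{k+1},\;v_{k,3},v_{k,4},\;S_{k+1},\;v_{k,5},v_{k,6},\;S_{k+1},\;v_{k,7},v_{k,8}.$$

To see this, note that while the flipped bits of level $k$ form a prefix of its path, only the next bit of that level can have an improving flip. The flips of $v_{k,2},v_{k,4},v_{k,6}$ change the drive of level $k+1$ to $\sigma,1-\sigma,\sigma$ in turn. After each change, the next bit of level $k$ waits until $v_{k+1,8}$ equals the new drive. By induction, this happens exactly at the end of $S_{k+1}$. The later levels then stay at rest until their drive changes again.

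This proves the claim, and $|S_0|\ge3^m$. ∎

**Proof of Lemma 4.3.** Define

$$\Phi_i^-=\sum_{j<i}4^{-(i-j)}F_{ji}(x_j,x_i),\qquad \Phi_i^+=\sum_{j>i}4^{-(j-i)}F_{ij}(x_i,x_j).$$

Let $i$ be active in the left copy. Whatever the other bits are, changing $x_i$ from 0 to 1 increases $\Phi_i^-$ by at least $4^{16}-4^{15}\sum_{k\ge2}4^{-k}\ge1$. In the right copy the same holds for $\Phi_i^+$.

**Greedy insertion.** Each new taxon has the largest $f$-value so far, so a sorted tree always has a sorted extension. By Corollary 3.3, the algorithm chooses one.

The bit $x_i$ is fixed when the first taxon of block $i+1$ arrives. Later insertions do not change it, since they preserve the tree induced on earlier taxa. We have $F_{i,i+1}=0$. So by the computation in Lemma 3.4, the two sorted extensions differ in length by $\frac94$ times their difference in $\Phi_i^-$. Every active bit of the left copy is therefore set to 0.

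**Neighbor-Joining.** The algorithm keeps $r$ disjoint rooted trees, called *nodes*, which are initially the single taxa. While $r>3$, it joins under a new root a pair that minimizes

$$\Psi(A,B)=(r-2)\,d(A,B)-\sum_{D\ne A}d(A,D)-\sum_{D\ne B}d(B,D).$$

It then attaches the last three nodes to a common vertex.

The customary update gives the joined node the distance $\frac12(d(A,D)+d(B,D)-d(A,B))$ to $D$. By induction, the distances so obtained are a shift of the averages defined in Section 2.1. A shift changes all values of $\Psi$ equally, so we may work with those averages. Direct expansion gives

$$\Psi(A,B)-\Psi(A,C)=\sum_{D\ne A,B,C}\big[d(A,B)+d(C,D)-d(A,C)-d(B,D)\big].\tag{6}$$

By (3), the Type A part of (6) is

$$2M(\mu_B-\mu_C)\sum_{D\ne A,B,C}(\mu_D-\mu_A).\tag{7}$$

The Type B part has absolute value at most $4\Gamma N<M/2$. Hence the pair $A,B$ is not chosen if (7) is at least $M/2$ for some $C$.

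*The output is sorted.* We show by induction that while $r\ge5$, the algorithm joins two lowest or two highest nodes, ordered by mean. If this has held so far, the nodes are:

- at most one *left* node, built from the lowest taxa in order;
- at most one *right* node, built likewise from the highest taxa;
- single taxa.

The left node's mean is at least $\frac12$ below the value of each single taxon. Indeed, at most one of its leaves ties with that taxon, that leaf has weight at most $\frac12$, and its other leaves are lower by at least 1. The right node is symmetric. So distinct means differ by at least $\frac12$, and no three means coincide.

Let $A,B$ be the chosen pair, with $\mu_A\le\mu_B$.

- Suppose $\mu_A$ is minimal. The sum in (7) has at least two nonnegative summands, at most one of them zero, so it is at least $\frac12$. Hence no third node $C$ has $\mu_C<\mu_B$, and $A,B$ are two lowest nodes.
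- The case where $\mu_B$ is maximal is symmetric.
- Otherwise there are nodes with $\mu_C<\mu_A\le\mu_B<\mu_{C'}$. If $\sum_{D\ne A,B}(\mu_D-\mu_A)\ge0$, both factors after $2M$ in (7) are at least $\frac12$ for $C$. If that sum is negative, both are at most $-\frac12$ for $C'$. Either way the pair $A,B$ is not chosen.

This completes the induction. When $r=4$, equations (6) and (2) show that the algorithm picks a shortest of the three possible completions. One of them is sorted, so the output is sorted by Corollary 3.3.

*One copy starts at zero.* Consider the first join that involves a taxon from the $2\Gamma$ blocks between the copies. Until then $r\ge4\Gamma$. By that time, either the left node has absorbed the whole left copy or the right node has absorbed the whole right copy.

Assume the former, and let $i$ be active in the left copy. At some step the left node $A$, consisting of blocks $0,\dots,i-1$, was joined to $B=(i,0)$ or to $C=(i,1)$. This set $x_i$ to 0 or 1, respectively. Since $\mu_B=\mu_C$, equation (6) becomes

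$$\Psi(A,B)-\Psi(A,C)=(r-3)\big[\lambda(A,B)-\lambda(A,C)\big]+\sum_{D\ne A,B,C}\big[\lambda(C,D)-\lambda(B,D)\big].$$

When $x_i=0$, the pairs between $A$ and block $i$ contribute $\frac12\lambda(A,B)+\frac14\lambda(A,C)$ to $L_\lambda(T_x)$. When $x_i=1$, the two coefficients are exchanged. By Lemma 3.4 this contribution is $\frac94\Phi_i^-$, so $\lambda(A,B)-\lambda(A,C)\le-9$.

Position $i$ occurs in at most six nonzero tables, so the final sum has absolute value at most $24\Gamma$. Therefore

$$\Psi(A,B)-\Psi(A,C)\le-9(4\Gamma-3)+24\Gamma<0,$$

and $x_i=0$. In the other case, the same argument with the right node and $\Phi_i^+$ sets all active bits of the right copy to 0. ∎
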